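# Maximum Information Gain Coding: The Exact Ratio to Huffman Coding and Entropy Bounds under Query Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum information gain coding (MIGC) identifies an unknown symbol by always asking the allowed $D$-ary query whose answer has the largest entropy. Li and Fan proved that, when all queries are allowed, MIGC is no longer than Shannon coding, so its expected length is below $H(X)+1$. We improve this theorem in two ways. First, without constraints, the worst-case ratio of MIGC to Huffman coding is exactly $2-1/D$. Second, we extend the guarantees to constrained query sets that contain the threshold queries with $k$ exceptions, for $k>144D^3$, and satisfy a closure condition that is automatic for $D=2$. Such sets can have polynomial size. On them the expected length is at most $H(X)+1+O(D^6/k^2)$, and the order $1/k^2$ is optimal for each fixed $D$.

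## I. Introduction

Identifying an unknown item with few questions is a basic task in diagnosis, search and source coding. In the game of "Twenty Questions" a strategy is a prefix code, and Huffman coding [3] is optimal if every question may be asked. In applications the questions usually come from a limited set, and a common approach is to choose the most informative one at each step.

Zhang, Sun and Chen [2] studied this rule for yes/no questions under the name greedy binary separation coding (GBSC). Li and Fan [1] generalized it to $D$ answers as MIGC. Their main theorem says that the expected length $L_m$ of MIGC is at most the expected length $L_s$ of Shannon coding.

That theorem leaves two questions open. It compares MIGC with Shannon coding rather than with the optimal length $L_h$ of Huffman coding. It also assumes that every query is allowed, although MIGC is intended for constrained problems. Our contributions are as follows.

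(i) Without constraints, we prove $L_m\le 1+D(L_h-1)$, and we show that the supremum of $L_m/L_h$ is exactly $2-1/D$.

(ii) We extend the per-symbol bound, the entropy bound and the Huffman ratio, with explicit error terms, to a class of constrained query sets that we call $k$-flexible, for $k>144D^3$. For fixed $D$ and $\varepsilon>0$, this gives an explicit set of polynomially many queries on which $L_m\le H(X)+1+\varepsilon$ for every distribution.

(iii) We show that the error term in the entropy bound has the optimal order in $k$, and that the closure condition in the definition of flexibility cannot be dropped for $D\ge3$.

Section II reviews earlier work. Section III defines the model and proves the main theorem. Section IV examines three scenarios that establish the lower bounds, and Section V concludes.

## II. Related Works

### A. Identification with a Restricted Query Set

Let $N$ be the number of symbols. Dagan, Filmus, Gabizon and Moran [9] showed that binary comparisons and equality tests admit a strategy of expected length at most $H(X)+1$. They also showed that matching Huffman coding for all distributions needs exponentially many queries, and that coming within $r$ of it needs roughly $(rN)^{\Theta(1/r)}$. Filmus and Mehalel [10] extended the exponential bounds to $D$ answers. Bruno and Vaccaro [11] treated queries of bounded size.

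These works design a strategy to suit the query set. Here the strategy is fixed, and adding queries can make it worse. We borrow two ideas from [9]: queries that are intervals with a few exceptions, and hard distributions that mix heavy symbols with very light ones.

### B. Greedy Splitting

For unconstrained queries, [2] and [1] prove that a symbol of probability $p$ has depth at most $\lceil\log_D(1/p)\rceil$. The resulting bound $L_m<H(X)+1$ gives $L_m<2L_h$. For arbitrary query sets, greedy splitting can exceed the optimum by an unbounded factor [4]. For binary comparisons its length is at most $H(X)+2$ [5], and for searching in trees it is a 2-approximation [8].

Binary Fano coding splits the sorted list of probabilities greedily. Its redundancy is at most $1-p_{\min}$ [6], and [7] bounds it in terms of the largest probability. Fano coding and MIGC produce different trees in general.

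Our proofs build on the exchange argument of [1], [2]. We also carry the smallest probability through an induction, as in [6], [7], and restrict an optimal tree to subproblems, as in [8].

## III. Maximum Information Gain Coding with Constraints

### A. Multi-answer Constrained Query Problem

Let $X$ take values in $\mathcal X=\{1,\dots,N\}$, $N\ge2$, with probabilities $p_x>0$. We also call probabilities *weights*. Let $D\ge 2$. All entropies are in base $D$.

A query is an ordered partition $(U_1,\dots,U_D)$ of $\mathcal X$, in which empty parts are allowed. A node of a decision tree is the set $S$ of symbols that are still possible. If $|S|\ge2$, MIGC selects from the query set $\mathcal A$ a query that maximizes the entropy of $(p(S\cap U_j)/p(S))_j$. Ties are broken arbitrarily. We write $\ell(x)$ for the depth of $x$, so $L_m=\sum_xp_x\ell(x)$.

**Definition 1.** A *threshold query* cuts $\mathcal X$ into $D$ consecutive, possibly empty, intervals and gives answer $j$ on the $j$-th. The set $\mathcal T_k$ consists of the queries obtained from a threshold query by changing the answers of at most $k$ symbols.

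Thus $|\mathcal T_k|\le(N+1)^{D-1}(DN)^k$.

**Definition 2.** A query set $\mathcal A$ is *$k$-trimmable* if the following holds. Take any $(U_j)\in\mathcal A$, any proper subset $I$ of the answers, and any sets $V_i\subseteq U_i$ ($i\in I$) of total size at most $k$. Then some $(U'_j)\in\mathcal A$ has $U'_i=V_i$ for $i\in I$ and $U'_j\supseteq U_j$ for $j\notin I$.

**Definition 3.** A query set is *$k$-flexible* if it contains $\mathcal T_k$ and is $k$-trimmable.

The unconstrained query set is $N$-flexible. Much smaller sets can be flexible too.

**Example 1.** For $D=2$, every superset of $\mathcal T_k$ is $k$-flexible, because $\mathcal T_k$ contains every query with a part of size at most $k$. This covers the single-exon DNA detection problem of [2] when a test may pool up to $k+1$ intervals.

**Example 2.** For any $D$, cut $\mathcal X$ into $D$ intervals and give each interval an arbitrary answer. Then choose disjoint lists $\Lambda_1,\dots,\Lambda_D$ of at most $k$ symbols each, and reset the answer on $\Lambda_j$ to $j$. The set $\mathcal A_k$ of all such queries contains $\mathcal T_k$, and
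$$|\mathcal A_k|\le D^D(N+1)^{D(k+1)}.$$
To trim a query, replace $\Lambda_i$ by $V_i$ for $i\in I$, and give every interval whose answer is in $I$ an answer outside $I$. Hence $\mathcal A_k$ is $k$-flexible.

### B. Intuition

Fix a node $S$ of weight $w=p(S)$. Let its children be $S_1,\dots,S_D$, with weights $\mathbf w=(w_1,\dots,w_D)$, and put $\mu=\min_jw_j$. Let $y(S)$ be the smallest weight of a symbol of $S$.

Maximizing the entropy of the answer is the same as minimizing
$$F(\mathbf w)=\sum_jw_j\ln w_j .$$
Moving weight $t$ from a child of weight $a$ to a child of weight $b$ lowers $F$ by
$$\int_0^t\ln\frac{a-t+s}{b+s}\,ds, \tag{1}$$
which is positive if $a-t>b$. Without constraints, every child with at least two symbols therefore satisfies $w_j-y(S_j)\le\mu$. This is the exchange argument of [1], [2].

Under constraints the exchange may produce a forbidden query. We will recover the inequality up to an error proportional to the $(k+1)$-th largest weight in $S$. This error costs only a second-order amount of entropy, and these costs have a bounded sum however deep the tree is.

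### C. Near-optimality

**Theorem 1.** *Let $\mathcal A$ be $k$-flexible, where $k\ge N$ or $k>144D^3$. Put $\eta=0$ if $k\ge N$, and $\eta=144D^3/k$ otherwise. For every distribution and every way of breaking ties:*

*(a) each symbol satisfies $\ell(x)\le\big\lceil\log_{D/(1+\eta)}(1/p_x)\big\rceil$;*

*(b) $L_m\le H(X)+1-\dfrac{2p_{\min}}{3\ln D}+\dfrac{\eta^2}{3}$;*

*(c) $(1-\eta)L_m\le1+D(L_h-1)$.*

Without constraints we have $\eta=0$. Then (a) is the result of [1], and (b) and (c) are additional bounds. For $0<\varepsilon<1$, the set $\mathcal A_k$ with $k=\lceil144D^3/\sqrt\varepsilon\,\rceil$ gives $L_m\le H(X)+1+\varepsilon$.

**Corollary 1.** *Under the assumptions of Theorem 1, $(1-\eta)L_m\le(2-1/D)L_h$. In particular, unconstrained MIGC satisfies $L_m\le(2-1/D)L_h$.*

*Proof.* If $L_h\le D/(D-1)$, then (c) gives
$$(1-\eta)L_m/L_h\le D-(D-1)/L_h\le2-1/D.$$
Otherwise (b) and $H(X)\le L_h$ give $(1-\eta)L_m\le L_h+1\le(2-1/D)L_h$. ∎

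No constrained strategy is shorter than $L_h$, so Corollary 1 also bounds the ratio to the best strategy that uses $\mathcal A$.

To prove Theorem 1 we need two lemmas, both under its assumptions. At a node $S$, call the $\min(k,|S|)$ heaviest symbols *large* and the others *small*. Let $\delta$ be the largest weight of a small symbol, with $\delta=0$ if there is none.

If $\delta=0$, then $\mathcal T_k$ realizes every partition of $S$. In particular, a node with $2\le|S|\le D$ is split into singletons.

A *relaxed split* is a weight vector obtained by giving each large symbol to one answer and dividing the total small weight among the answers in any way.

**Lemma 1.** *For every relaxed split $\mathbf u$, the split chosen by MIGC satisfies $F(\mathbf w)\le F(\mathbf u)+D^2\delta$. If $\min_ju_j\ge m>0$, it also satisfies $F(\mathbf w)\le F(\mathbf u)+D\delta^2/m$.*

*Proof.* This is clear for $\delta=0$, so let $\delta>0$. Let $a_j$ be the large weight that $\mathbf u$ gives to answer $j$. Choose $\lambda>0$ so that the numbers $u^*_j=\max(a_j,\lambda)$ sum to $w$, and put $K=\{j:a_j<\lambda\}\ne\emptyset$. By convexity,
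$$F(\mathbf u)-F(\mathbf u^*)\ge\sum_j(u_j-u_j^*)\ln(u_j^*/\lambda)\ge0 .$$
Also $\sum_{j\in K}u_j\le|K|\lambda$, so $\lambda\ge\min_ju_j$.

Scan $\mathcal X$ from left to right. For $j<D$, place the $j$-th cut as soon as the accumulated small weight of $S$ reaches $\sum_{i\le j}(u_i^*-a_i)$. Each cut overshoots by less than $\delta$. Use the $k$ exceptions to place the large symbols as in $\mathbf u$.

This gives a query in $\mathcal T_k$. Its weights satisfy $v_j=a_j$ for $j\notin K$, $|v_j-\lambda|\le\delta$ for $j\in K$, and $\sum_{j\in K}v_j=|K|\lambda$. Hence
$$F(\mathbf w)-F(\mathbf u)\le F(\mathbf v)-F(\mathbf u^*)=\sum_{j\in K}v_j\ln\frac{v_j}{\lambda}\le\min\Big\{\frac{D\delta^2}{\lambda},\ D\lambda\ln D\Big\}.$$
The first bound in the minimum uses $\ln t\le t-1$, and the second uses $v_j\le D\lambda$. The first bound gives $D\delta^2/m$. To get $D^2\delta$, use the first bound if $\lambda\ge\delta$ and the second otherwise. ∎

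**Lemma 2.** *Let $|S|>D$ and $\Delta=2D^2\delta$. Then*
$$\mu>0,\qquad\delta\le8D\mu/k,\qquad\Delta\le\eta\mu/9, \tag{2}$$
*and every child $S_c$ with at least two symbols satisfies*
$$w_c-y(S_c)\le\mu+\Delta. \tag{3}$$

*Proof.* If $\delta=0$, the exchange argument gives (3). Some child has at least two symbols, so (3) forces $\mu>0$. Now assume $\delta>0$, so that $144D^3<k<N$.

**Step 1: the lightest child is not too light.** Put $z=k\delta/(8D)>18D^2\delta$, and suppose $\mu<z$. Some child has $n\ge k/D$ large symbols. Move $\lfloor n/2\rfloor$ of them to the lightest child. The weight moved is at least $z$, and the weight left behind is at least $4z$. By (1), $F$ falls by at least $z\ln(5/2)>D^2\delta$, contrary to Lemma 1. Thus $\mu\ge z$, which gives (2).

**Step 2: moving weight at least $\delta$.** Let $S_i$ be any child. Let $t$ be the weight of a large symbol of $S_i$, or let $t=\delta$ if the small weight in $S_i$ is at least $\delta$. We claim that
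$$G:=w_i-t-\mu\le2D\delta. \tag{4}$$
Suppose $G>0$. Moving $t$ to the lightest child gives a relaxed split with all entries at least $\mu$. Since $t\ge\delta$, formula (1) and Lemma 1 give
$$\delta\ln\Big(1+\frac{G}{\mu+\delta}\Big)\le\frac{D\delta^2}{\mu}.$$
By Step 1, $D\delta/\mu\le1/2$ and $\mu+\delta\le3\mu/2$. As $e^s-1\le4s/3$ on $[0,1/2]$, we obtain (4).

In particular, a child heavier than $\theta=\mu+(2D+1)\delta$ has small weight less than $\delta$.

**Step 3: a child heavier than $\mu+\Delta$ has no small symbol.** Suppose that $S_c$ contains a small symbol and $w_c>\mu+\Delta$. Then $w_c-\theta>2(D-1)^2\delta$. At most $D-1$ child weights lie in $(\theta,w_c]$, and $w_c$ is one of them. So there are $\theta\le\alpha<\beta\le w_c$ with $\beta-\alpha\ge2(D-1)\delta$ and no child weight in $(\alpha,\beta)$.

Let $I=\{i:w_i\ge\beta\}$. This is a proper subset of the answers, and it contains $c$. By Step 2, the small symbols in these children have total weight $m$ with $0<m<(D-1)\delta$.

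Trim the chosen query, taking $V_i$ to be the set of large symbols of $S_i$. On $S$, the new query differs from the old one only in that these small symbols have moved to children outside $I$. Move them one at a time. Every donor keeps weight at least $\beta-m$, and every recipient has weight at most $\alpha+m<\beta-m$. By (1), each move lowers $F$. The new query belongs to $\mathcal A$, which contradicts the choice made by MIGC.

Now (3) follows from Step 2 if the lightest symbol of $S_c$ is large, and from Step 3 if it is small. ∎

**Remark 1.** A child with at least two symbols has $y(S_c)\le w_c/2$. Since $\eta<1$, Lemma 2 gives $y(S_c)\le10\mu/9$ and $w_c<3\mu$.

*Proof of Theorem 1(a).* Let $\mathcal X=S^0\supset\dots\supset S^\ell=\{x\}$ be the path to $x$. Choose $x'\ne x$ in $S^{\ell-1}$, and put $m_i=p(S^i)-p_{x'}$ for $i<\ell$. For $i\le\ell-2$, Lemma 2 at $S^i$ gives $m_{i+1}\le(1+\eta)\mu$. Therefore
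$$m_i\ge m_{i+1}+(D-1)\mu\ge\frac{D}{1+\eta}\,m_{i+1}.$$
Since $m_{\ell-1}\ge p_x$, we get $1>m_0\ge(D/(1+\eta))^{\ell-1}p_x$, which is (a). ∎

For the other two parts, let $H(S)$ be the entropy of $X$ given $X\in S$. Let $C(S)$ be the sum over $x\in S$ of $p_x$ times the depth of $x$ below $S$.

*Proof of Theorem 1(b).* Put $R(S)=(C(S)-p(S)H(S))\ln D$. Let $\Gamma(S)$ be the sum of $3D\Delta^2/\mu$ over the nodes with more than $D$ symbols in the subtree rooted at $S$, each with its own $\Delta$ and $\mu$. We prove by induction that
$$R(S)\le p(S)\ln D-\tfrac23y(S)+\Gamma(S). \tag{5}$$

**Basic step.** A singleton has $R(S)=0$, and $\ln D>2/3$. If $2\le|S|\le D$, then
$$R(S)=w\ln D-\sum_{x\in S}p_x\ln(w/p_x)\le w\ln D-y(S)\ln2 .$$

**Inductive step.** Let $|S|>D$. The chain rule gives
$$R(S)=\sum_jw_j\ln\frac{Dw_j}{w}+\sum_jR(S_j). \tag{6}$$
Let $B=\{j:w_j\le3\mu\}$. By Remark 1, a child outside $B$ is a singleton, so it contributes at most $w_j\ln D$ to (6).

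The mean $\bar w$ of the weights indexed by $B$ is at most $w/D$. We use $\bar w\ln(\bar w/\mu)\ge\bar w-\mu$, and then $t\ln t-t+1\le(t-1)^2/2$ for $t\ge1$, to get
$$\sum_{j\in B}w_j\ln\frac{Dw_j}{w}\le\sum_{j\in B}w_j\ln\frac{w_j}{\bar w}\le\sum_{j\in B}\Big(w_j\ln\frac{w_j}{\mu}-w_j+\mu\Big)\le\sum_{j\in B}\frac{(w_j-\mu)^2}{2\mu}.$$
Each term of the last sum is at most $\frac23y(S_j)+3\Delta^2/\mu$. For a singleton, the term is at most $w_j-\mu\le\frac23w_j$. For any other child, combine (3) and Remark 1 with $(y+\Delta)^2\le\frac65y^2+6\Delta^2$.

Now apply (5) to the children in $B$. The terms $-\frac23y(S_j)$ cancel the terms $\frac23y(S_j)$ just obtained. A lightest child has $w_j-\mu=0$, so its term $-\frac23y(S_j)\le-\frac23y(S)$ is left over. This proves (5).

**Bounding $\Gamma$.** Only nodes with $\delta>0$ contribute, so assume $k<N$. Put $\kappa=8D/k$. At such a node, at least $k-D\ge k/2$ large symbols lie in children that are not singletons. Let $x$ be one of them, and let $s$ be the weight of its child. Then $\mu\le s\le3\mu$, and $\delta\le\min(p_x,\kappa s)$ by (2). Averaging over these symbols gives
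$$\frac{\delta^2}{\mu}\le\frac6k\sum_x\frac{\min(p_x,\kappa s)^2}{s}.$$

A child that is not a singleton has at most $3/4$ of the weight of its parent, because the parent weighs at least $s+\mu$. Fix $x$ and sum along its path. The terms with $\kappa s\ge p_x$ equal $p_x^2/s$, and the others equal $\kappa^2s$. Each group is dominated by a geometric series with sum $4\kappa p_x$. Hence
$$\Gamma(S)\le12D^5\cdot\frac6k\cdot8\kappa\,p(S)=\frac{4608D^6}{k^2}\,p(S)=\frac29\eta^2p(S).$$

Dividing (5) by $\ln D>2/3$, we obtain for every node
$$C(S)\le p(S)\Big(H(S)+1+\frac{\eta^2}{3}\Big)-\frac{2y(S)}{3\ln D}. \tag{7}$$
At the root this is (b). ∎

*Proof of Theorem 1(c).* Let $E(S)$ be the minimum of $\sum_{x\in S}p_x(d_x-1)$ over $D$-ary prefix codes on $S$ with lengths $d_x\ge1$. Then $E(\mathcal X)=L_h-1$. We prove by induction that every node with at least two symbols satisfies
$$(1-\eta)C(S)\le p(S)+D\,E(S). \tag{8}$$

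**Basic step.** If $|S|\le D$, then $C(S)=p(S)$.

**Inductive step.** Let $|S|>D$ and write $E=E(S)$. Let $I$ index the children with at least two symbols, and put $q=\sum_{i\in I}w_i$. Since $C(S)=w+\sum_{i\in I}C(S_i)$, it suffices to prove
$$(1-\eta)\sum_{i\in I}C(S_i)\le DE+\eta w. \tag{9}$$

Let $A$ be the heaviest child indexed by $I$, and put $W=p(A)$ and $y=y(A)$. By Lemma 2,
$$q\le DW,\qquad\mu\ge W-y-\Delta\ge W/2-\Delta,\qquad D\Delta\le\eta w/9. \tag{10}$$

Fix a code attaining $E$, and let $J$ be the set of symbols with one-letter codewords. Since $|S|>D$, we have $|J|\le D-1$. Call a child *free* if it is disjoint from $J$. There are at least $D-|J|$ free children.

*Case 1: $|J|=D-1$.* Put $e_i=\sum_{x\in S_i}p_x(d_x-1)$. Then $\sum_ie_i=E$, and restricting the code shows that $E(S_i)\le e_i$. All codewords outside $J$ begin with the same letter. Deleting it shows that $E(S_i)\le e_i-w_i$ for each free child. We claim that
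$$\sum_iE(S_i)\le E-W+2\Delta. \tag{11}$$

This is immediate if $A$ is free. It also holds if there are at least two free children, because $2\mu\ge W-2\Delta$.

In the remaining situation there is exactly one free child $A'\ne A$, and every other child contains exactly one symbol of $J$. Since $\mu+y\ge W-\Delta$, it is enough to shorten at least one codeword in the code restricted to $A$.

- If $D\ge3$, give a symbol of $A\setminus J$ the one-letter codeword of a symbol of $J\setminus A$.
- If $D=2$, let $\sigma$ be a longest string that is a prefix of both a codeword of $A$ and a codeword of $A'$. It is nonempty, and it is a proper prefix of both. By maximality, all codewords of $A$ that extend $\sigma$ continue with the same letter. Delete that letter from them.

This proves (11). The induction hypothesis and (10) now give
$$(1-\eta)\sum_{i\in I}C(S_i)\le q+D(E-W+2\Delta)\le DE+2D\Delta\le DE+\eta w.$$

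*Case 2: $|J|\le D-2$.* We first show that
$$q\le(D-1)E+2D\Delta. \tag{12}$$
We have $E\ge p(S\setminus J)$. For $D=2$ the set $J$ is empty, so (12) holds. For $D\ge3$ there are three possibilities.

- There are at least three free children. Then $E\ge3\mu$.
- There are exactly two, and $A$ is one of them. Then $E\ge W+\mu$.
- There are exactly two, and $A$ is not free. Then $A$ contains exactly one symbol of $J$, so $E\ge2\mu+y$.

In each case (10) and $y\le W/2$ give $E\ge\frac32W-3\Delta$. Hence $q\le\frac{2D}{3}E+2D\Delta$, which implies (12).

Next, let $S_1^*,\dots,S_D^*$ be the partition of $S$ by the first letter of the fixed code. The entropy lower bound for prefix codes gives $\sum_jp(S_j^*)H(S_j^*)\le E$. By the chain rule and Lemma 1,
$$\sum_iw_iH(S_i)\le\sum_jp(S_j^*)H(S_j^*)+\frac{D^2\delta}{\ln D}\le E+\Delta.$$
Applying (7) to the children, and then (12) and (10), we obtain
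$$\sum_{i\in I}C(S_i)\le E+\Delta+q+\frac{\eta^2w}{3}\le DE+3D\Delta+\frac{\eta w}{3}\le DE+\eta w.$$

Thus (9) holds in both cases. At the root, (8) is (c). ∎

## IV. Discussion of Three Scenarios

The following scenarios show the limits of Theorem 1. Each construction works for every way of breaking ties.

### A. Querying without Constraints

**Theorem 2.** *For unconstrained MIGC and each $D\ge2$, the suprema over all finite distributions are*
$$\sup L_m/L_h=2-1/D,\qquad\sup\,(L_m-L_h)=1.$$

*Proof.* The upper bounds follow from Corollary 1 and Theorem 1(b).

Fix $m\ge1$. Take $D-1$ blocks of weight $D^{-i}$ for each $1\le i<m$, and $D$ blocks of weight $D^{-m}$. The entropy of the blocks is $h_m=\sum_{i=0}^{m-1}D^{-i}$. Divide each block $b$ into two symbols, one of which has a tiny weight $\xi_b$. Choose these weights so that $1$ and the $\xi_b$ are linearly independent over $\mathbb Q$. Then only unions of blocks have rational weight.

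Consider a union of two or more blocks whose weight is a power of $D$. It can be split into $D$ unions of blocks of equal weight, by filling the parts in decreasing order of block weight. MIGC must therefore split it into equal parts, and these parts are again unions of blocks. So a block of weight $D^{-i}$ is reached at depth $i$ and needs one more query. Hence $L_m=h_m+1$.

Another code gives the heavier symbol of each block of weight $D^{-i}$ a word of length $i$. It then lengthens one word of length $m$ by one letter, to make room for all the tiny symbols. Thus $L_h\le h_m+D^{-m}+o(1)$ as the $\xi_b$ tend to $0$. Finally let $m\to\infty$, so that $h_m\to D/(D-1)$. ∎

Since $1+D(h_m+D^{-m}-1)=h_m+1$, these distributions also approach equality in Theorem 1(c) for every $m$.

### B. Querying with a Small Set of Required Queries

**Theorem 3.** *Let $M=D^a$ for an integer $a\ge1$, and let $N\ge(2D+1)M$. Let $\mathcal A_0$ be any set of fewer than $D^{-1}(N/(2M))^M$ queries. Then there are a query set $\mathcal A\supseteq\mathcal A_0$, which is $k$-trimmable for all $k<M$, and a distribution such that MIGC on $\mathcal A$ has*
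$$L_m>H(X)+1+\frac{1}{8D^2M^2\ln D}.$$

*Proof.* **The query set.** A uniformly random $2M$-subset of $\mathcal X$ contains a given set of size at least $M$ with probability at most $(2M/N)^M$. By the union bound, some $2M$-subset $Y$ contains no part of size at least $M$ of any query in $\mathcal A_0$.

Fix $T\subset Y$ with $|T|=M$. Let $\mathcal A$ consist of all queries having no part $P$ with $T\subseteq P\subsetneq Y$. Then $\mathcal A\supseteq\mathcal A_0$.

To trim a query when $k<M$, give all released symbols to the largest part outside $I$. That part then has at least $(N-k)/D>2M$ symbols. The trimmed parts have fewer than $M$ symbols, and the others are unchanged. So the new query is in $\mathcal A$.

**The distribution.** We give the weights before normalization, in terms of a small $\zeta>0$.

- Pair the symbols of $T$ with those of $Y\setminus T$. In the $i$-th pair they have weights $1-\xi_i$ and $\xi_i$ respectively. The $\xi_i$ are rationally independent as in Theorem 2, and $\sum_i\xi_i\le\zeta^2$.
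- Give weight $M-\frac12$ to $D-1$ further symbols, which we call *big*.
- Give weight $\zeta$ to each remaining symbol. These form a set $Z$ with $|Z|\ge D-1$.

**The first query.** In the limit $\zeta=0$, a split minimizing $F$ puts the big symbols in different parts and all of $T$ in the remaining part. Indeed, if two big symbols share a part, then some part weighs at most $M/2$, and moving one of them there lowers $F$ by (1). If the big symbols are separated and a symbol of $T$ shares a part with one of them, then moving it to the part with no big symbol lowers $F$.

The set $\mathcal A$ contains a query of this shape. By continuity, the first query of MIGC has this shape when $\zeta$ is small.

Let $P$ be its part containing $T$. If $P\ne Y$, then $P$ contains $j\ge1$ symbols of $Z$. Move them to another part, and move the rest of $Y$ into $P$. The new query is in $\mathcal A$, and $F$ changes by
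$$-j\zeta\ln\frac{M}{M-1/2}+O(\zeta^2)<0 .$$
Hence $P=Y$. Each big symbol also shares its part with a symbol of $Z$. Otherwise another part would contain two symbols of $Z$, and moving one would lower $F$.

**The length.** Every partition of a subset of $Y$ extends to a query in $\mathcal A$: put a symbol of $Z$ in the part containing $T$, if there is such a part. The argument of Theorem 2 then shows that every symbol of $Y$ has depth $a+2$. All other symbols have depth at least $2$.

Let $\pi$ be the distribution proportional to $(M,M-\frac12,\dots,M-\frac12)$. As $\zeta\to0$, we have $L_m\ge2+a\pi_1-o(1)$ and $H(X)\to H(\pi)+a\pi_1$. Thus $L_m-H(X)\ge2-H(\pi)-o(1)$. Since $\pi_1-1/D>1/(4DM)$, Pinsker's inequality gives $1-H(\pi)>1/(8D^2M^2\ln D)$. ∎

**Corollary 2.** *(i) For fixed $D$, the supremum of $L_m-H(X)$ over all $N$, all $k$-flexible query sets and all distributions is $1+\Theta(1/k^2)$ as $k\to\infty$.*

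*(ii) Let $D=2$. Call $\mathcal A_0$ $\varepsilon$-safe if MIGC on every superset of $\mathcal A_0$ satisfies $L_m\le H(X)+1+\varepsilon$ for every distribution. For sufficiently small $\varepsilon$, and $N$ sufficiently large in terms of $\varepsilon$, the smallest $\varepsilon$-safe set has size $N^{\Theta(1/\sqrt\varepsilon)}$.*

*Proof.* The upper bounds follow from Theorem 1(b) and Example 1. For the lower bound in (i), let $M$ be the least power of $D$ with $M\ge k+D$. Since $|\mathcal T_k|=O(N^{k+D-1})$ for fixed $k$, Theorem 3 applies to $\mathcal A_0=\mathcal T_k$ when $N$ is large. For (ii), apply Theorem 3 with the largest power of two $M$ such that $32M^2\ln2\le1/\varepsilon$. ∎

### C. Multi-answer Querying without Trimming

For $D=2$, containing $\mathcal T_k$ already implies flexibility. With more answers, it gives no bound in terms of the entropy.

**Theorem 4.** *Let $D\ge3$ and $k,r\ge1$. On $N=1+r(2k+D+1)$ symbols there are a query set containing $\mathcal T_k$ and a family of distributions along which $H(X)\to0$ and $L_m\to r$.*

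*Proof.* Take one symbol $x_0$ and groups $G_1,\dots,G_r$, each of $n=2k+D+1$ consecutive symbols. Color the positions $1,\dots,n$ cyclically with $D-1$ colors. Choose positive numbers $b_1,\dots,b_n$ so that each color class has sum $1/(D-1)$. For a generic such choice, no other set of positions has this sum.

Before normalization, give $x_0$ weight $1$ and give $G_i$ the weights $\tau^ib_1,\dots,\tau^ib_n$, where $\tau\to0$. Let $Q_i$ be the query whose parts are the color classes of $G_i$ and the set $\mathcal X\setminus G_i$. Put $\mathcal A=\mathcal T_k\cup\{Q_1,\dots,Q_r\}$.

Consider the node $\{x_0\}\cup G_i\cup\dots\cup G_r$. Suppose a query puts a fraction $s$ of the weight of $G_i$ with $x_0$, and fractions $t_1,\dots,t_{D-1}$ in the other parts. Then
$$F=(1-s)\tau^i\ln\tau^i+\tau^i\Big(s+\sum_jt_j\ln t_j\Big)+o(\tau^i).$$
For small $\tau$, a minimizer must have $s=0$ and all $t_j$ equal, as $Q_i$ does. It therefore splits $G_i$ into its color classes, and its answer changes $2k+D$ times along $G_i$.

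The answer of a query in $\mathcal T_k$ changes at most $2k+D-1$ times, and $Q_j$ is constant on $G_i$ for $j\ne i$. So MIGC asks $Q_i$. Consequently $x_0$ has depth $r$, while its probability tends to $1$. ∎

## V. Conclusion

We showed that the worst-case ratio of unconstrained MIGC to Huffman coding is exactly $2-1/D$. We also extended the guarantee of [1] to $k$-flexible query sets with $k>144D^3$, which can have polynomial size. For fixed $D$, the worst-case redundancy on this class is $1+\Theta(1/k^2)$.

The dependence on $D$ in Theorem 1 has not been optimized, and the theorem says nothing about constrained sets with small $k$. Corollary 2(ii) concerns guarantees that hold for all supersets of a query set. It leaves open whether MIGC on one specially designed set of polynomial size can achieve $H(X)+1$ with no error term.
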